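# Exact Sensitivity Exponents in Semidefinite Programming with Applications to Robust Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the solution of a semidefinite program moves when its data are perturbed. The problem may be nonconvex, with twice continuously differentiable data. We assume Robinson's constraint qualification and the second-order sufficient condition at every multiplier, but neither strict complementarity nor uniqueness of the multiplier. We prove that the largest displacement under perturbations of size $\varepsilon$ is either $O(\varepsilon)$ or exactly of order $\varepsilon^\alpha$ for a rational $\alpha\in(1/2,2/3]$. An explicit condition on the multiplier set decides between the two cases, and every such $\alpha$ occurs. The exponent comes from a canonical scaling, which we construct for every linear matrix inequality with a nonempty compact solution set and which gives the exact Hölder exponent of its error bound. For the robust least square problem of Li, Ma and Pong with an $n\times n$ variable, under their Slater-type assumption, we replace their exponent $1/2$ by the optimal exponent $2^{n-1}/(2^n-1)$. For an uncertainty ellipsoid of fixed shape, we find the order and the leading term of the displacement whenever it is not $O(\varepsilon)$. Finally, we show that every nonchordal pattern of fixed correlations admits a strictly feasible stress test with exponent $2/3$.

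## 1 Introduction

A basic question about any optimization model is how strongly errors in the data affect the solution. For nonlinear programming, the classical answer is due to Robinson [18]. If the Mangasarian–Fromovitz condition holds and every multiplier satisfies the second-order sufficient condition, then a perturbation of size $\varepsilon$ moves the solution by $O(\varepsilon)$. For semidefinite programming, the corresponding general estimate is only of square-root type [2, 3]. An example of Bonnans and Shapiro [3, Example 4.54], in which the displacement has order $\varepsilon^{2/3}$, shows that Robinson's theorem does not carry over.

Our starting point is the robust least square problem of Li, Ma and Pong [8]:

$$\begin{aligned}\min_{X\in\mathcal S^n}\ &\tfrac12\|X-G\|_F^2\\ \text{s.t. }&\mathcal A(X)\le b\quad\forall(\mathcal A,b)\in\Upsilon,\\ &\mathcal B(X)=h,\quad X\succeq0.\end{aligned}\tag{RSDP}$$

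Here $\mathcal A$ and $\mathcal B$ are linear maps into $\mathbb R^m$ and $\mathbb R^p$, and

$$\Upsilon=\Big\{(\mathcal A^{(0)},b^{(0)})+\sum_{k=1}^l\nu_k(\mathcal A^{(k)},b^{(k)}):\ \|\nu\|\le1\Big\}.$$

They assume that

$$\text{some }X_0\succeq0\text{ satisfies }\mathcal B(X_0)=h\text{ and }\mathcal A^{(0)}(X_0)<b^{(0)},\tag{1.1}$$

and prove that the robust solution lies within $O(\sqrt{\operatorname{diam}\Upsilon})$ of the nominal one [8, Theorem 3.1]. We ask what the true rate is and which feature of the data determines it.

We answer these questions for the more general problem

$$\min_x\ f(x)-\langle a,x\rangle\quad\text{s.t.}\quad g(x)-u\in K:=\{0\}^p\times\mathbb R^m_+\times\mathcal S^n_+,\tag{$\mathrm P_{a,u}$}$$

where $f$ and $g$ are twice continuously differentiable and $(a,u)$ is the perturbation. Under the semidefinite analogues of Robinson's two hypotheses, we prove the following.

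- The worst-case sensitivity exponent is $\alpha=1/(2-\gamma)$, where $\gamma$ is the error bound exponent of the linear matrix inequality (LMI) that describes the multipliers. The same formula holds for each direction of perturbation, with a directional exponent in place of $\gamma$ (Theorems 4.1 and 4.2).
- Robinson's conclusion holds if and only if this LMI satisfies the explicit condition (L) of Section 3. Otherwise $\alpha\le2/3$. The possible worst-case exponents are exactly $1$ and the rational numbers in $(1/2,2/3]$.
- The number $\gamma$ is determined by a unique *scaling matrix*, which has a finite certificate. If the matrix constraint has corank $s\ge2$ at the solution, then $\gamma$ is a fraction with denominator at most $2^{s-1}$ (Theorems 3.1 and 3.2).

For (RSDP), it follows that the square-root rate is never attained, although no larger exponent is valid in all dimensions.

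Earlier work gives conditions for Lipschitz behaviour. Bonnans, Cominetti and Shapiro [2, 3] obtain directional Lipschitz stability when the linearized problem has a solution. Ding, Sun and Zhang [6] characterize robust isolated calmness of the primal-dual solution map, a property that forces the multiplier to be unique. For nonunique multipliers, results such as [4, 10] rely on strict complementarity or on a Lipschitz error bound for the multiplier set. To our knowledge, the exponents that occur when these conditions fail have not been determined.

For LMIs, Sturm [20] proved an error bound with exponent $2^{-d}$, where $d$ is the singularity degree. The sharpness of bounds of this kind is studied in [9, 11, 13, 19]. Sturm's exponent can be far from the exact one: in Example 3.1, $\gamma$ stays fixed while $d$ grows without bound. Our construction is related to the rescaling of blocks along central paths in [5], and to the hierarchies among variables found by Pataki and Touzov [14]. Condition (L) is a form of Pataki's criterion for a semidefinite system to be well behaved [12]. The midpoint property that we prove for the scaling is the defining property of Reznick's mediated sets [17].

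Section 2 fixes notation and assumptions. Section 3 constructs the scaling matrix, and Section 4 contains the sensitivity theorems. Section 5 applies them to (RSDP) and to correlation stress testing. Section 6 lists some open questions.

## 2 Notations and preliminaries

We write $\mathcal S^n$ for the real symmetric matrices with the trace inner product, $\mathcal S^n_+$ for the positive semidefinite cone, and $\oplus$ for the block diagonal sum. The notation $A\lesssim B$ means that $A\le CB$ for some constant $C$ and all small values of the parameter in question. We write $A\asymp B$ if $A\lesssim B\lesssim A$. For $W\in\mathcal S^N$ and $t>0$, let $t^W=\exp(W\log t)$.

**Lemma 2.1.** (cf. [1, 7]) *A semialgebraic function $m:(0,1]\to\mathbb R$ either vanishes for small $t$, or $m(t)/t^w$ has a finite nonzero limit as $t\downarrow0$ for some rational $w$. Every semialgebraic family of nonempty sets has a semialgebraic selection.*

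Let $K^*=\mathbb R^p\times\mathbb R^m_+\times\mathcal S^n_+$. We call $(x,y)$ a *KKT pair* of $(\mathrm P_{a,u})$ if

$$\nabla f(x)-a=Dg(x)^*y,\qquad g(x)-u\in K,\qquad y\in K^*,\qquad\langle y,g(x)-u\rangle=0.$$

Fix a point $\bar x$ whose set $\Lambda$ of multipliers for $(\mathrm P_{0,0})$ is nonempty, and put $F=K^*\cap g(\bar x)^\perp$. Let $g_S$ be the matrix component of $g$. For $y=(\mu,\lambda,Z)$, define

$$Q_y(d)=\big\langle d,\nabla^2(f-\langle y,g\rangle)(\bar x)d\big\rangle+2\big\langle Z,(Dg_S(\bar x)d)\,g_S(\bar x)^\dagger\,(Dg_S(\bar x)d)\big\rangle,$$

where $\dagger$ denotes the pseudoinverse. Our assumptions are Robinson's constraint qualification, in its dual form, and the second-order sufficient condition at every multiplier.

**(A1)** If $y\in F$ and $Dg(\bar x)^*y=0$, then $y=0$.

**(A2)** $Q_y(d)>0$ for all $y\in\Lambda$ and all nonzero *critical* $d$, that is, all $d\ne0$ such that $\langle\nabla f(\bar x),d\rangle=0$ and $Dg(\bar x)d$ is tangent to $K$ at $g(\bar x)$.

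Assumption (A1) makes $\Lambda$ compact. For a least square objective and affine constraints, (A2) is automatic because $Q_y(d)\ge\|d\|^2$. In that case, (A1) says that the equations are linearly independent and Slater's condition holds.

**Lemma 2.2.** (cf. [3, Chapters 3–5]) *Under* (A1) *and* (A2), *the point $\bar x$ is a strict local minimizer of $(\mathrm P_{0,0})$. For small $(a,u)$, the problem $(\mathrm P_{a,u})$ has a local minimizer that admits a multiplier and tends to $\bar x$ as $(a,u)\to0$.*

## 3 Scaling of an LMI and exact error bounds

In this section, $\mathbb A\subseteq\mathcal S^N$ is any affine subspace for which $\Lambda:=\mathbb A\cap\mathcal S^N_+$ is nonempty and compact, and $L$ is its direction space. For $t>0$, consider the compact set

$$\Lambda_t=\{Y\in\mathbb A:\ Y+tI\succeq0\}.$$

For an affine function $\ell$ on $\mathbb A$, put $\psi_\ell(t)=\max_{\Lambda_t}\ell-\max_\Lambda\ell$. By Lemma 2.1, there are rational numbers $\gamma\le\gamma(\ell)\le1$ such that

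$$t+\max_{Y\in\Lambda_t}\operatorname{dist}(Y,\Lambda)\asymp t^\gamma,\qquad t+\psi_\ell(t)\asymp t^{\gamma(\ell)}.\tag{3.1}$$

Thus $\gamma$ is the best exponent, not exceeding one, in a Hölder error bound for the LMI.

We call $W\in\mathcal S^N$ a *scaling matrix* of $\mathbb A$ if there are $c,C>0$ such that, for all small $t$,

**(S1)** $Y+tI\preceq C\,t^W$ for every $Y\in\Lambda_t$;

**(S2)** $Y+tI\succeq c\,t^W$ for some $Y\in\Lambda_t$.

Any $W\in\mathcal S^N$ defines a grading of $\mathcal S^N$. Call its eigenvalues $w_1,\dots,w_N$ *weights*. In an orthonormal eigenbasis, give the entry $(i,j)$ the degree $(w_i+w_j)/2$. Each $V\in\mathcal S^N$ splits into homogeneous parts $V_\kappa$, and

$$T_t(V):=t^{-W/2}\,V\,t^{-W/2}=\sum_\kappa t^{-\kappa}V_\kappa.$$

For $V\ne0$, let $\deg V$ be the largest $\kappa$ with $V_\kappa\ne0$, and let $\operatorname{in}(V)$ be that part. Let $L_W$ be the span of the matrices $\operatorname{in}(V)$ with $0\ne V\in L$. Finally, let $\Pi$ be the orthogonal projector onto $\ker(I-W)$.

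**Theorem 3.1.** (Canonical scaling) *The space $\mathbb A$ has exactly one scaling matrix. Given any $\bar Y\in\Lambda$, it is the only matrix $W$ such that*

$$0\preceq W\preceq I,\qquad W\bar Y=0,\qquad L_W\cap\mathcal S^N_+=\{0\},\qquad\bar Y+\Pi+V\succ0\ \text{ for some }V\in L_W.\tag{3.2}$$

*Proof. Existence.* For $v\ne0$, let $m_v(t)=\max_{Y\in\Lambda_t}v^T(Y+tI)v$. Since $t\lesssim m_v(t)\lesssim1$, we have $m_v(t)\asymp t^{w(v)}$ for a rational $w(v)\in[0,1]$. The map $v\mapsto\sqrt{m_v(t)}$ is a norm. Hence the sets

$$\mathcal V_e=\{v\ne0:\ w(v)\ge e\}\cup\{0\}$$

are nested subspaces, and $w$ takes finitely many values. For each value $e$, let $W$ act as multiplication by $e$ on the orthogonal complement of $\bigcup_{e'>e}\mathcal V_{e'}$ in $\mathcal V_e$. Every eigenvector $v$ of $W$ then has eigenvalue $w(v)$. For $Y\in\Lambda_t$, the matrix $T_t(Y+tI)$ is positive semidefinite and has uniformly bounded diagonal entries in an eigenbasis. This proves (S1).

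For each eigenvector $v$, choose a semialgebraic curve $Y^v(t)\in\Lambda_t$ attaining $m_v(t)$. By (S1) and Lemma 2.1, the limit

$$C^v=\lim_{t\downarrow0}T_t(Y^v(t)+tI)\succeq0$$

exists, and $v^TC^vv>0$. For $\theta\in(0,1]$, we have $Y^v(\theta t)\in\Lambda_t$ and

$$T_t(Y^v(\theta t)+tI)\succeq T_t(Y^v(\theta t)+\theta tI)\longrightarrow\theta^{W/2}C^v\theta^{W/2}.\tag{3.3}$$

We claim that the limits in (3.3), taken over all $v$ and $\theta$, have no common nonzero null vector. Let $x=\sum_ex_e$ be a common null vector, decomposed along the eigenspaces of $W$. Then $\sum_e\theta^{e/2}C^vx_e=0$ for all $\theta$, so $C^vx_e=0$ for all $v$ and $e$. If $x_e\ne0$, the choice $v=x_e$ gives a contradiction. This proves the claim.

Consequently, finitely many of these limits have a positive definite average. The corresponding average of the matrices $Y^v(\theta t)$ lies in $\Lambda_t$ and satisfies (S2).

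*Uniqueness.* Any scaling matrix satisfies $m_v(t)\asymp v^Tt^Wv$. So $\mathcal V_e$ is the sum of its eigenspaces with eigenvalue at least $e$, and these sums determine a symmetric matrix.

*The certificate.* The scaling matrix satisfies $0\preceq W\preceq I$ by construction. Letting $t\downarrow0$ in (S1) gives $WY=0$ for all $Y\in\Lambda$.

Now let $W$ be any matrix satisfying the first two conditions in (3.2). Choose a basis $V^1,\dots,V^k$ of $L$ adapted to the filtration by degree, and put $\kappa_j=\deg V^j$. The matrices $\operatorname{in}(V^j)$ then form a basis of $L_W$. Parametrize $\mathbb A$ by

$$Y_t(z)=\bar Y+\sum_jz_jt^{\kappa_j}V^j,\qquad z\in\mathbb R^k.\tag{3.4}$$

As $t\downarrow0$, the affine maps $M_t(z)=T_t(Y_t(z)+tI)$ converge to the injective affine map

$$M_0(z)=\bar Y+\Pi+\sum_jz_j\operatorname{in}(V^j).$$

Moreover, $Y_t(z)\in\Lambda_t$ exactly when $z\in\mathcal Z_t:=\{z:M_t(z)\succeq0\}$. Thus (S1) is equivalent to uniform boundedness of the sets $\mathcal Z_t$.

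Suppose that (3.2) holds. A point with $M_0(z)\succ0$ gives (S2). An unbounded sequence of points $z\in\mathcal Z_t$ with $t\downarrow0$ would give, after normalization, a nonzero element of $L_W\cap\mathcal S^N_+$. So (S1) holds as well.

Conversely, (S1) and (S2) give bounded points $z$ with $M_t(z)\succeq cI$, and hence a point $\bar z$ with $M_0(\bar z)\succ0$. Suppose that $\sum_jz'_j\operatorname{in}(V^j)\succeq0$. For each $R>0$, we then have $\bar z+Rz'\in\mathcal Z_t$ for all small $t$. Uniform boundedness forces $z'=0$. □

The proof also shows that, for the scaling matrix and all small $t$,

$$\mathcal Z_t\text{ contains a fixed ball and is contained in a fixed ball.}\tag{3.5}$$

To state the next theorem, let $\bar Y\in\Lambda$ have maximum rank, and let the columns of $U$ be an orthonormal basis of $\ker\bar Y$. Every $Y\in\Lambda$ satisfies $YU=0$. Consider the condition

**(L)** If $V\in L$ and $U^TVU\succeq0$, then $VU=0$.

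**Theorem 3.2.** (Exact error bound exponents) *With degrees defined by the scaling matrix, the following statements hold.*

(i) *We have*
$$\gamma=\min\big(\{1\}\cup\{\deg V:\ 0\ne V\in L,\ \deg V>0\}\big),$$
*and $\gamma(\ell)=\gamma$ for some $\ell$.*

(ii) *If* (L) *holds, then $\gamma=1$. Otherwise $\gamma\le1/2$.*

(iii) *The scaling matrix of $\mathbb A^\ell:=\{Y\oplus(\ell(Y)-\max_\Lambda\ell):Y\in\mathbb A\}$ has the form $W'\oplus\gamma(\ell)$.*

(iv) *Suppose that every matrix in $\mathbb A$ has the form $Y_1\oplus\operatorname{Diag}(\lambda)$ with $Y_1\in\mathcal S^s$. If $s\le1$, then $\gamma=\gamma(\ell)=1$. If $s\ge2$, then $\gamma$ and each $\gamma(\ell)$ are positive fractions with denominator at most $2^{s-1}$.*

*Proof.* (i) Denote the minimum by $\kappa$. Letting $t\downarrow0$ in (S2) gives an element of $\Lambda$ that is positive definite on $\ker W$. Thus $\bar Y$ has range $\ker W$, and $\Lambda\subseteq\bar Y+L^0$, where $L^0=\operatorname{span}\{V^j:\kappa_j=0\}$.

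Write $Y\in\Lambda_t$ as in (3.4), and obtain $Y'$ by deleting the terms with $\kappa_j>0$. By (3.5), $\|Y-Y'\|\lesssim t^\kappa$. The matrix $Y'\in\mathbb A$ is supported on $\ker W$, and its eigenvalues are at least $-O(t^\kappa)$. Hence $(1-\theta)Y'+\theta\bar Y\in\Lambda$ for some $\theta=O(t^\kappa)$. This proves $\gamma\ge\kappa$, and completes the proof if $\kappa=1$.

If $\kappa<1$, choose $j$ with $\kappa_j=\kappa$, and choose any $\ell$ whose linear part vanishes on $L^0$ but not on $V^j$. Then $\ell$ is constant on $\Lambda$. By (3.5), its oscillation $\psi_\ell(t)+\psi_{-\ell}(t)$ on $\Lambda_t$ is at least of order $t^\kappa$. Therefore

$$\kappa\le\gamma\le\min\{\gamma(\ell),\gamma(-\ell)\}\le\kappa.\tag{3.6}$$

(ii) Suppose that (L) holds, and try $W=UU^T$. By (L), no element of $L$ has degree $1/2$, and no nonzero element of $L_W$ that is homogeneous of degree one is positive semidefinite. The elements of $L_W$ are therefore block diagonal, and a positive semidefinite one lies in $L\cap\mathcal S^N_+=\{0\}$. Also $\bar Y+\Pi\succ0$. So (3.2) holds, and (i) gives $\gamma=1$.

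If $V$ violates (L), a Schur complement shows that $\bar Y+\theta V+C\theta^2I\succeq0$ for some $C$ and all small $\theta>0$. The distance from $\bar Y+\theta V$ to $\Lambda$ is at least $\theta\|VU\|_F$. Hence $\gamma\le1/2$.

(iii) By uniqueness, an orthogonal change of basis that preserves an affine space also preserves its scaling matrix. Changing the sign of the last coordinate shows that the scaling matrix of $\mathbb A^\ell$ is block diagonal. For the last coordinate vector $v$, we have $m_v(t)=\psi_\ell(t)+t$. Its weight is therefore $\gamma(\ell)$.

(iv) By (i) and (iii), it suffices to study the weights and the degrees of elements of $L$ for a space of the stated form. The sign-change argument shows that $W$ has the same block form. So do the elements of $L_W$. Let $\mathcal W$ be the set of weights of the first block. We claim that

$$\text{every weight }e\in(0,1)\text{ is the midpoint of two distinct elements of }\mathcal W.\tag{3.7}$$

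Take $C=\bar Y+\Pi+V\succ0$ as in (3.2). Since $L_W$ is spanned by homogeneous matrices, $C_e=V_e\in L_W$. The diagonal block of $C_e$ on the eigenspace of $e$ is positive definite. But $C_e$ cannot be positive semidefinite, so it has a nonzero entry $(i,j)$ with $w_i\ne w_j$. This entry lies in the first block, which proves (3.7).

If $s\le1$, all weights and degrees are therefore $0$ or $1$. Let $s\ge2$, and let $e_1,\dots,e_r$ be the elements of $\mathcal W\cap(0,1)$. If $r>0$, then (3.7) forces $0,1\in\mathcal W$, so $r\le s-2$. The midpoint relations give

$$(2I-P)(e_1,\dots,e_r)^T\in\mathbb Z^r,$$

where $P$ is a nonnegative integer matrix with row sums at most two. Passing repeatedly to the smaller endpoint in (3.7) leads from any $e_i$ to $0$. Hence $P/2$ has spectral radius less than one, and

$$D:=\det(2I-P)=2^r\exp\Big(-\sum_{j\ge1}\frac{\operatorname{tr}\big((P/2)^j\big)}{j}\Big)\in\{1,\dots,2^r\}.$$

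Put $D=1$ if $r=0$. By Cramer's rule, $\mathcal W\subseteq D^{-1}\mathbb Z$. All weights and degrees are thus multiples of $1/(2D)$, and $2D\le2^{s-1}$. □

**Example 3.1.** (Every rational exponent up to one half) Let $r\ge1$ and $q\ge2r$ be integers. Put $r^-=0$ and $r^+=2r$, and put $j^\pm=j\pm1$ for $r<j<q$. Let $\mathbb A$ consist of the matrices

$$\bigoplus_{j=r}^{q-1}\begin{pmatrix}z_{j^-}&z_j\\z_j&z_{j^+}\end{pmatrix},\qquad z_0=1,\quad z_q=0,\quad z_r,\dots,z_{q-1}\in\mathbb R.$$

Let $\bar Y$ correspond to $z_r=\dots=z_{q-1}=0$, and let $W=\bigoplus_j\operatorname{Diag}(j^-/q,j^+/q)$. The coefficient matrix $V^j$ of $z_j$ is homogeneous of degree $j/q$, so $L_W=L$.

Elements of $L$ have $z_0=z_q=0$. For a nonzero element, the largest index maximizing $|z_j|$ violates $z_j^2\le z_{j^-}z_{j^+}$. Hence $L\cap\mathcal S_+^N=\{0\}$. Elements of $\bar Y+\Pi+L$ have $z_0=z_q=1$, and the choice $z_j=\exp(j(j-q))$ gives a positive definite one. Thus $\Lambda$ is compact, (3.2) holds, and $\gamma=r/q$.

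**Remark 3.1.** (Comparison with the singularity degree) A facial reduction step replaces a face $\mathcal F$ of $\mathcal S^N_+$ by $\mathcal F\cap Z^\perp$, where $Z\in\mathcal F^*$ is orthogonal to $\mathbb A$. The singularity degree is the least number of steps needed to reach the smallest face containing $\Lambda$.

In Example 3.1, label each row by the index of its diagonal variable, and let $\mathcal F_i$ be the face supported on the labels at most $i$. Let $2r\le i\le q$, and let $Z\in\mathcal F_i^*$ be orthogonal to $\mathbb A$. Testing $Z$ successively against $\bar Y,V^r,\dots,V^{i-1}$ shows that its diagonal entries with labels below $i$ vanish. So one step from a face containing $\mathcal F_i$ leaves a face containing $\mathcal F_{i-1}$. Since $\Lambda\subseteq\mathcal F_0$, the singularity degree exceeds $q-2r$.

Multiplying $r$ and $q$ by a common factor, we see that each rational $\gamma\in(0,1/2)$ occurs with arbitrarily large singularity degree.

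## 4 Sensitivity analysis

We return to $(\mathrm P_{a,u})$ and assume (A1). Let $\mathcal I$ index the scalar inequalities active at $\bar x$. Choose an orthonormal basis in which $g_S(\bar x)=D\oplus0_s$ with $D\succ0$. Then

$$\mathbb E:=\operatorname{span}F\cong\mathbb R^p\times\mathbb R^{\mathcal I}\times\mathcal S^s.$$

For $y=(\mu,\lambda,Y)\in\mathbb E$, put $\operatorname{mat}(y)=Y\oplus\operatorname{Diag}(\lambda)$. Thus $y\in F$ exactly when $\operatorname{mat}(y)\succeq0$. Let $\mathbf 1\in\mathbb E$ be the element with $\mu=0$ and $\operatorname{mat}(\mathbf 1)=I$.

By (A1), the map $\operatorname{mat}$ is injective on

$$\mathbb A=\{y\in\mathbb E:\ Dg(\bar x)^*y=\nabla f(\bar x)\}.$$

We identify $\mathbb A$ with its image and call it the *multiplier LMI*. Its solution set is $\Lambda$, so Section 3 applies. (If $s=0$ and $\mathcal I=\emptyset$, all exponents are one and (L) is vacuous.) We write $\psi_u$ and $\gamma(u)$ for the quantities associated with $\ell=\langle u,\cdot\rangle$, and put $\sigma(u)=\max_{y\in\Lambda}\langle u,y\rangle$.

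**Lemma 4.1.** *For a KKT pair $(x,y)$ of $(\mathrm P_{a,u})$, put*

$$d=x-\bar x,\qquad\rho=\|d\|+\|a\|+\|u\|,\qquad\Delta=\langle u,y\rangle-\sigma(u).$$

*Under* (A1), *there is a constant $C$ such that the following hold whenever $\rho$ is sufficiently small.*

(i) $\operatorname{dist}(y,\Lambda_{C\rho})\le C\rho$, *where $\Lambda_0=\Lambda$.*

(ii) $\psi_u(t)\le\Delta+C\rho(t+\rho)$ *for all $t\in(0,1]$.*

(iii) *If* (A2) *also holds, then $\|d\|^2\le C\big(\max\{\Delta,0\}+\|a\|^2+\|u\|^2\big)$.*

*Proof.* The multipliers $y$ are bounded for small $\rho$, since otherwise a normalized limit would violate (A1).

We use the standard reduction by a Schur complement; cf. [3, Example 3.140]. Define a smooth map $\Xi$ near $g(\bar x)$ by deleting the inactive inequalities and replacing the matrix component $M$ by $M_{22}-M_{21}M_{11}^{-1}M_{12}$. Then $\Xi(g(\bar x))=0$, and $D\Xi(g(\bar x))$ is the orthogonal projection $\pi$ onto $\mathbb E$. Locally, $K$ is the preimage under $\Xi$ of $K_0=\{0\}^p\times\mathbb R_+^{\mathcal I}\times\mathcal S^s_+$.

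The Schur complement has derivative $H\mapsto R^THR$, where $R=\binom{-M_{11}^{-1}M_{12}}{I}$. Every $Z\succeq0$ with $ZM=0$ equals $RZ_{22}R^T$. Consequently, $\eta=\pi y$ and $c=\Xi(g(x)-u)$ satisfy

$$\eta\in F,\qquad c\in K_0,\qquad\langle\eta,c\rangle=0,\qquad y=D\Xi(g(x)-u)^*\eta=\eta+O(\rho).$$

Put $\Phi=\Xi\circ g$, $J=D\Phi(\bar x)$ and $H_\eta=\nabla^2(f-\langle\eta,\Phi\rangle)(\bar x)$. Differentiating the Schur complement twice gives $\langle d,H_\eta d\rangle=Q_\eta(d)$. Taylor expansion now yields

$$c=Jd+\tfrac12D^2\Phi(\bar x)(d,d)-\pi u+o(\|d\|^2)+O(\rho\|u\|),\tag{4.1}$$

$$\nabla f(\bar x)-J^*\eta+H_\eta d=o(\|d\|)+O(\|a\|+\|u\|).\tag{4.2}$$

(i) By (4.2), $\eta$ is within $O(\rho)$ of $\mathbb A$. Since $\operatorname{mat}(\eta)\succeq0$, the nearest point of $\mathbb A$ lies in $\Lambda_{O(\rho)}$.

(ii) Let $y'\in\Lambda_t$ and $\xi=y'+t\mathbf 1\in F$. Then $\langle\xi-\eta,c\rangle\ge0$ and $J^*(\xi-\eta)=O(t+\rho)$. Since $c=Jd-\pi u+O(\rho^2)$, we obtain $\langle u,y'-y\rangle\le C\rho(t+\rho)$. Now maximize over $y'$.

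(iii) Suppose the assertion fails. Then there is a sequence with $\rho\to0$ and $d\ne0$ along which $\|a\|+\|u\|=o(\|d\|)$ and $\Delta\le o(\|d\|^2)$. Let $y'\in\Lambda$ attain $\sigma(u)$. Passing to a subsequence, assume that

$$d/\|d\|\to\bar d,\qquad\eta\to y_1\in\Lambda,\qquad y'\to y_2\in\Lambda.$$

We have $c/\|d\|\to J\bar d\in K_0$ and $\langle\nabla f(\bar x),\bar d\rangle=\langle y_1,J\bar d\rangle=0$. Thus $\bar d$ is critical. By (4.1) and (4.2),

$$0\le\langle y'-\eta,c\rangle=-Q_\eta(d)+\tfrac12\big(Q_\eta(d)-Q_{y'}(d)\big)+\Delta+o(\|d\|^2).$$

Dividing by $\|d\|^2$ gives $Q_{y_1}(\bar d)+Q_{y_2}(\bar d)\le0$, contrary to (A2). □

Fix a direction $\bar u$. We consider KKT pairs $(x_\varepsilon,y_\varepsilon)$ of $(\mathrm P_{a_\varepsilon,u_\varepsilon})$ such that, as $\varepsilon\downarrow0$,

$$x_\varepsilon\to\bar x,\qquad a_\varepsilon=O(\varepsilon),\qquad u_\varepsilon=\varepsilon\bar u+O\big(\varepsilon^2+\varepsilon\|x_\varepsilon-\bar x\|\big).\tag{4.3}$$

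The error term lets us treat perturbations that depend on $x$, as they do in (RSDP).

**Theorem 4.1.** (Exact rate in a given direction) *Assume* (A1), (A2) *and* (4.3), *and let $\alpha(\bar u)=1/(2-\gamma(\bar u))$. If $\gamma(\bar u)=1$, then $\|x_\varepsilon-\bar x\|=O(\varepsilon)$. If $\gamma(\bar u)<1$, then*

$$\|x_\varepsilon-\bar x\|\asymp\varepsilon^{\alpha(\bar u)}\qquad\text{and}\qquad\operatorname{dist}(y_\varepsilon,\Lambda)\gtrsim\varepsilon^{2\alpha(\bar u)-1}.$$

*Proof.* Put $\beta=\gamma(\bar u)$ and $\tau=\varepsilon+\|d\|$, so that $\rho\lesssim\tau$. Replacing $u_\varepsilon$ by $\varepsilon\bar u$ changes $\Delta$ and $\psi_{u_\varepsilon}(t)$ by $O(\varepsilon\tau)$, uniformly in $t\le1$. Lemma 4.1(i) and (3.1) give

$$\Delta\le\varepsilon\psi_{\bar u}(C\tau)+O(\varepsilon\tau)\lesssim\varepsilon\tau^\beta.$$

By Lemma 4.1(iii), $\tau^2\lesssim\varepsilon\tau^\beta$. This proves the upper bound in both cases.

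Let $\beta<1$. Then $\psi_{\bar u}(t)\ge c_0t^\beta$ for some $c_0>0$ and all small $t$. Lemma 4.1(ii), with $t=R\tau$, gives

$$c_0R^\beta\varepsilon\tau^\beta\le C_1\varepsilon\tau^\beta+C_1(R+1)\tau^2,$$

where $C_1$ does not depend on $R$. Fix $R$ with $c_0R^\beta\ge2C_1$. It follows that $\tau\gtrsim\varepsilon^{1/(2-\beta)}$. In particular $\varepsilon=o(\tau)$, so $\|d\|\asymp\tau$.

Finally, Lemma 4.1(iii) now gives $\Delta\gtrsim\tau^2$. Since $\Delta\le\|u_\varepsilon\|\operatorname{dist}(y_\varepsilon,\Lambda)$, the last assertion follows. □

**Theorem 4.2.** (Classification of worst-case sensitivity) *Assume* (A1) *and* (A2). *Let $\gamma$ be the exponent of the multiplier LMI, and let $\alpha=1/(2-\gamma)$.*

(i) *There is a neighbourhood of $\bar x$ such that, for small $\varepsilon=\|a\|+\|u\|$, all KKT pairs of $(\mathrm P_{a,u})$ with $x$ in this neighbourhood satisfy*
$$\|x-\bar x\|\lesssim\varepsilon^\alpha,\qquad\operatorname{dist}(y,\Lambda)\lesssim\varepsilon^{2\alpha-1}.$$

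(ii) *If the multiplier LMI satisfies* (L), *then $\alpha=1$. Otherwise $s\ge2$, the number $\alpha$ is rational,*
$$\frac{2^{s-1}}{2^s-1}\le\alpha\le\frac23,$$
*and both orders in* (i) *are attained by local minimizers and their multipliers along a fixed direction of perturbation.*

(iii) *Every rational $\alpha\in(1/2,2/3]$ occurs for a least square problem that satisfies Slater's condition.*

*Proof.* By Lemma 4.1(i), $\operatorname{dist}(y,\Lambda)\lesssim\rho^\gamma$, and hence $\Delta\lesssim\varepsilon\rho^\gamma$. Lemma 4.1(iii) gives $\rho^2\lesssim\varepsilon\rho^\gamma$. Since $\alpha\gamma=2\alpha-1$, this proves (i).

The claims about $\alpha$ in (ii) follow from Theorem 3.2. For attainment, choose $\bar u$ with $\gamma(\bar u)=\gamma$, and apply Theorem 4.1 to the local minimizers of $(\mathrm P_{0,\varepsilon\bar u})$ given by Lemma 2.2.

For (iii), take $\bar Y$ and $V^j$ from Example 3.1, and consider

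$$\min\ \tfrac12\|X+\bar Y\|_F^2\quad\text{s.t.}\quad\langle V^j,X\rangle=0\ \ (r\le j<q),\quad X\succeq0.$$

Its solution is $X=0$, and its multiplier LMI is $\bar Y+L$. Assumption (A1) holds because the $V^j$ are independent and $L\cap\mathcal S^N_+=\{0\}$. Thus $\alpha=1/(2-r/q)$. □

**Remark 4.1.** (Lipschitz stability) Under (A1) and (A2), condition (L) is necessary and sufficient for the conclusion of Robinson's theorem. It contains the two usual sufficient conditions. Under strict complementarity, (L) is vacuous. The strict Robinson condition of [6] is (L) with its conclusion strengthened to $V=0$. The theorem also shows that a bound $o(\varepsilon^{2/3})$ for the solution alone, valid in every direction, implies the bound $O(\varepsilon)$ for both the solution and the multipliers.

We next identify the leading term. Let $\gamma(\bar u)<1$, and for $y\in\mathbb E$ put

$$\hat y=\operatorname{mat}(y)\oplus\big(\langle\bar u,y\rangle-\sigma(\bar u)\big).$$

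Take $W$, $\Pi$, $V^j$ and $\kappa_j$ for the augmented LMI $\{\hat y:y\in\mathbb A\}$ of Theorem 3.2(iii). Let $\bar y\in\Lambda$ attain $\sigma(\bar u)$, and let $\bar Y$ be its augmented matrix. Let $v^j\in\mathbb E$ be the direction of $\mathbb A$ corresponding to $V^j$. For $z\in\mathbb R^k$ and $E\in\mathbb E$, define

$$M(z,E)=\bar Y+\sum_jz_j\operatorname{in}(V^j)+\Pi(\operatorname{mat}(E)\oplus0)\Pi,\qquad y(z)=\bar y+\sum_{\kappa_j=0}z_jv^j.$$

Let $\zeta(z)$ be the last diagonal entry of $M(z,E)$, and put

$$\mathcal L(d;z,E)=\zeta(z)-\langle E,Dg(\bar x)d\rangle+\tfrac12Q_{y(z)}(d),\qquad\varphi(d)=\sup_{M(z,E)\succeq0}\mathcal L(d;z,E).$$

The constraint $M(z,E)\succeq0$ is strictly feasible, by (3.2) with $E=\mathbf 1$.

**Theorem 4.3.** (Leading term) *Assume* (A1) *and* (4.3). *Suppose that $\gamma(\bar u)<1$ and that $Q_y$ is positive definite for every $y\in\Lambda$. Then $\varphi$ has a unique minimizer $d^*$, which is nonzero. With $t=\varepsilon^{\alpha(\bar u)}$,*

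$$x_\varepsilon=\bar x+td^*+o(t),\qquad f(x_\varepsilon)=f(\bar x)+\varepsilon\sigma(\bar u)+t^2\varphi(d^*)+o(t^2).$$

*Proof.* Let $\xi_t(z,E)=\bar y+\sum_jz_jt^{\kappa_j}v^j+tE$. Note that $\varepsilon t^{\gamma(\bar u)}=t^2$ and $\varepsilon=o(t)$. Uniformly for bounded $(z,E)$, we have

$$T_t(\hat\xi_t)\to M(z,E),\qquad\xi_t\to y(z),\qquad J^*\xi_t=\nabla f(\bar x)+tJ^*E,$$

and $\varepsilon\langle\bar u,\xi_t\rangle=\varepsilon\sigma(\bar u)+t^2\zeta(z)+o(t^2)$. Theorem 4.1 gives $\|d\|\asymp t$. Substituting in (4.1), we obtain

$$\langle\xi_t(z,E),c\rangle=f(x_\varepsilon)-f(\bar x)-\varepsilon\sigma(\bar u)-t^2\mathcal L(d/t;z,E)+o(t^2).\tag{4.4}$$

The proof of Theorem 4.1 gives $\Delta\gtrsim t^2$. Hence $\langle\bar u,\eta\rangle>\sigma(\bar u)$ and $\hat\eta\succeq0$ for small $\varepsilon$. Since $\eta$ is within $O(t)$ of $\mathbb A$, property (3.5) lets us write $\eta=\xi_t(z_t,E_t)$ with $(z_t,E_t)$ bounded. Pass to any subsequence along which $(d/t,z_t,E_t)\to(d^*,z^*,E^*)$. Then $d^*\ne0$ and $M(z^*,E^*)\succeq0$.

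The left side of (4.4) vanishes at $(z_t,E_t)$. If $M(z,E)\succ0$, then $\xi_t(z,E)\in F$ for small $t$, so the left side is nonnegative at $(z,E)$. Strictly feasible pairs are dense among the feasible ones. Therefore

$$\varphi(d^*)=\mathcal L(d^*;z^*,E^*)=\lim t^{-2}\big(f(x_\varepsilon)-f(\bar x)-\varepsilon\sigma(\bar u)\big).$$

Restricting $M(z,E)\succeq0$ to $\ker W$ shows that $y(z)\in\Lambda$ for every feasible pair. The functions $\mathcal L(\cdot\,;z,E)$ are thus uniformly strongly convex. Dividing (4.2) by $t$ gives $H_{y(z^*)}d^*=J^*E^*$, so $d^*$ minimizes $\mathcal L(\cdot\,;z^*,E^*)$. It follows that $d^*$ is the unique minimizer of $\varphi$. In particular, the limits do not depend on the subsequence. □

## 5 Robust least square problems and correlation stress testing

### 5.1 Dependence on the size and shape of the uncertainty set

Assume (1.1). Let $X^*$ be the nominal solution of (RSDP), and let $X(\Upsilon)$ be the robust solution.

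We first restrict the problem to the smallest face of $\mathcal S^n_+$ containing $\{X\succeq0:\mathcal B(X)=h\}$, and delete dependent equations. This step does not depend on $\Upsilon$, and it gives a problem of the same form and of order at most $n$. Moving $X_0$ slightly towards a maximum rank solution of $\mathcal B(X)=h$, $X\succeq0$ gives a Slater point of the restricted problem. Thus (A1) and (A2) hold for it, with

$$g(X)=\big(\mathcal B(X)-h,\ b^{(0)}-\mathcal A^{(0)}(X),\ X\big).$$

The multiplier LMI and the corank $s\le n$ refer to this restricted problem.

The robust constraints are $\mathcal A^{(0)}(X)+\delta(X)\le b^{(0)}$, where

$$\delta_i(X)=\Big(\sum_{k=1}^l\big(\mathcal A^{(k)}(X)-b^{(k)}\big)_i^2\Big)^{1/2}.$$

Write $\Upsilon_\varepsilon$ for the ellipsoid obtained by shrinking $\Upsilon$ by the factor $\varepsilon$ about its centre.

**Theorem 5.1.** (Sharp sensitivity of the robust solution) *Fix nominal data satisfying* (1.1).

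(i) *Uniformly over ellipsoids of small diameter,*
$$\|X(\Upsilon)-X^*\|_F\lesssim(\operatorname{diam}\Upsilon)^{2^{n-1}/(2^n-1)}.$$
*Here $n$ can be replaced by $\max\{s,1\}$. If* (L) *holds, the exponent can be replaced by one.*

(ii) *Fix $\Upsilon$, and let $\bar u=(0,\delta(X^*),0)$. If $\gamma(\bar u)=1$, then $\|X(\Upsilon_\varepsilon)-X^*\|_F=O(\varepsilon)$. Otherwise*
$$X(\Upsilon_\varepsilon)=X^*+\varepsilon^{\alpha(\bar u)}d^*+o(\varepsilon^{\alpha(\bar u)}),$$
*where $d^*\ne0$ is given by Theorem 4.3.*

*Moreover, for every $n\ge2$, there is an instance whose exact rate has exponent $2^{n-1}/(2^n-1)$. Every rational number in $(1/2,1)$ is the exact exponent of some instance. These instances have positive definite Slater points and a single uncertain inequality, in which only the right-hand side is uncertain.*

*Proof.* By [8, Theorem 3.1], $X=X(\Upsilon)$ tends to $X^*$ as $\operatorname{diam}\Upsilon\to0$. For small diameter, the robust problem satisfies Slater's condition. Its optimality conditions say that $X$ and some $y=(\mu,\lambda,Z)$ form a KKT pair of $(\mathrm P_{a,u})$, with

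$$u=(0,\delta(X),0),\qquad a=-\sum_i\lambda_iS_i,\qquad S_i\in\partial\delta_i(X).$$

Both $\delta(X)$ and the $S_i$ are $O(\operatorname{diam}\Upsilon)$. The multipliers are bounded, since otherwise a normalized limit would violate (A1). Hence $\|a\|+\|u\|\lesssim\operatorname{diam}\Upsilon$, and (i) follows from Theorem 4.2.

For $\Upsilon_\varepsilon$, the function $\delta$ is replaced by $\varepsilon\delta$. Since $\delta$ is Lipschitz, (4.3) holds. Theorems 4.1 and 4.3 give (ii).

For the last assertions, we use problems of the form

$$\min\ \tfrac12\|X\|_F^2+X_{nn}\quad\text{s.t.}\quad X\in\mathcal M\cap\mathcal S^n_+,\quad\ell(X)\ge\varepsilon,\tag{5.1}$$

where $\mathcal M$ is a subspace and $\ell$ is linear. The last constraint is the robust counterpart of $-\ell(X)\le\varepsilon\nu$ with $|\nu|\le1$. The nominal solution is zero. Suppose that $\beta\in(0,1)$ has the following two properties.

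(a) $\ell(X)\le X_{nn}^{1-\beta}X_{11}^\beta$ on $\mathcal M\cap\mathcal S^n_+$.

(b) For $0<\theta\le1$, there are uniformly bounded $X^\theta\in\mathcal M\cap\mathcal S^n_+$ with $X^\theta_{nn}=\theta$ and $\ell(X^\theta)=\theta^{1-\beta}$.

Put $\theta=\varepsilon^{1/(2-\beta)}$. The matrix $\theta X^\theta$ is feasible for (5.1) and has objective value $O(\theta^2)$. The solution therefore satisfies $\|X\|_F\lesssim\theta$ and $X_{nn}\lesssim\theta^2$. Property (a) then gives $X_{11}\gtrsim\theta$. Hence $\|X\|_F\asymp\varepsilon^{1/(2-\beta)}$.

For $\beta=2^{1-n}$, take

$$\mathcal M=\{X:\ X_{jj}=X_{j-1,n}\text{ for }1<j<n\},\qquad\ell(X)=X_{n-1,n}.$$

The inequalities $X_{jn}^2\le X_{jj}X_{nn}$ give (a). For (b), take $X^\theta=\theta vv^T$ with $v_n=1$ and $v_j=\theta^{-2^{-j}}$ for $j<n$. A Slater point is $vv^T+(I_{n-1}\oplus0)$, where now $v_n=v_{n-1}=1$ and $v_{j-1}=v_j^2+1$ for $1<j<n$.

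For $\beta=r/q$ with $0<r<q$, take $n=q+1$ and

$$\mathcal M=\{X:\ X_{jj}=X_{j-1,j+1}\text{ for }1<j<n\},\qquad\ell(X)=X_{n-r,n-r}.$$

The diagonal of each $X\in\mathcal M\cap\mathcal S^n_+$ is log-convex, which gives (a). For (b), take $X^\theta=vv^T$ with $v_j=\theta^{(j-1)/(2q)}$. The Hilbert matrix is a Slater point. □

Thus the exponent, and the leading term in the non-Lipschitz case, depend on the shape of the ellipsoid only through the vector $\delta(X^*)$. Exponents in $(2/3,1)$ do not contradict Theorem 4.2, because that theorem concerns the worst direction of perturbation.

### 5.2 Correlation stress testing

Let $S$ be the edge set of a graph on $\{1,\dots,n\}$. The stress test underlying [8, 16] is

$$\min\ \tfrac12\|X-G\|_F^2\quad\text{s.t.}\quad X_{ii}=1\ \ (1\le i\le n),\quad X_{ij}=h_{ij}\ \ (ij\in S),\quad X\succeq0.$$

Denote its solution by $X(h)$. Call $h$ *strictly feasible* if some feasible matrix is positive definite. Recall that a graph is chordal if it has no induced cycle of length at least four. The first half of the next result follows from Qi's nondegeneracy theorem [15]; we include the short argument.

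**Theorem 5.2.** (Patterns with Lipschitz sensitivity) *If $S$ is chordal, then $\|X(h')-X(h)\|_F=O(\|h'-h\|)$ as $h'\to h$, for every $G$ and every strictly feasible $h$. If $S$ is not chordal, there are $G$, a strictly feasible $h$, and a direction $\bar h$ with one nonzero entry such that*

$$\|X(h+\varepsilon\bar h)-X(h)\|_F\asymp\varepsilon^{2/3}.$$

*Proof.* At a solution $X^*$, the space $L$ consists of the symmetric matrices $\Omega$ that are supported on $S$ and the diagonal and satisfy $\Omega X^*=0$. We view them as operators on $\ker X^*$. Write $X^*$ as the Gram matrix of vectors $v_1,\dots,v_n$. Each row of $\Omega$ is then a linear relation among the vector at one vertex and those at its neighbours.

Let $S$ be chordal and $h$ strictly feasible. Some vertex forms a clique together with its neighbours. The Gram matrix of this clique is prescribed and positive definite, so the corresponding row of $\Omega$ is zero. Deleting the vertex and repeating gives $L=\{0\}$. Hence (L) holds, and Theorem 4.2 applies.

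Now let $1,\dots,k$ be an induced cycle with $k\ge4$. Put $\phi=2\pi/k$ and

$$X^*=\big(\cos((i-j)\phi)\big)_{i,j\le k}\oplus I_{n-k},$$

and let $h$ consist of the entries of $X^*$ on $S$. Every $\Omega\in L$ vanishes outside the first $k$ rows and columns. Up to scale, the only relation among three consecutive vectors on the cycle is $v_{i-1}+v_{i+1}=2\cos\phi\,v_i$. Thus $L$ is spanned by $\Omega_0=(A-2\cos\phi\,I_k)\oplus0$, where $A$ is the adjacency matrix of the cycle.

The matrix $\Omega_0$ has the eigenvalues $2-2\cos\phi>0$ and $2\cos2\phi-2\cos\phi<0$. Hence (A1) holds, and $h$ is strictly feasible. Combining the two eigenvectors gives a unit vector $z\in\ker X^*$ with $z^T\Omega_0z=0$ and $\Omega_0z\ne0$.

Let $\bar Y$ be the orthogonal projector onto $\ker X^*\cap z^\perp$, and put $G=X^*-\bar Y$. Then $X(h)=X^*$, and the multiplier LMI is $\bar Y+\mathbb R\Omega_0$. The matrix $W=zz^T$ satisfies (3.2) on $\ker X^*$, and $\deg\Omega_0=1/2$. The multiplier of the equation $X_{12}=h_{12}$ is not constant on this line. By (3.6), one of the two directions that change only $h_{12}$ has $\gamma(\bar u)=1/2$. Theorem 4.1 completes the proof. □

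## 6 Conclusion and future research

Under Robinson's constraint qualification and second-order sufficiency at every multiplier, the sensitivity exponent of a semidefinite program is determined by the scaling matrix of its multiplier LMI. This yields a necessary and sufficient condition for Lipschitz stability and the complete list of worst-case exponents. It also gives the optimal rate for robust least square semidefinite programming.

Our estimates measure the distance to a fixed nominal solution, and their constants depend on the instance. We have not studied estimates between two perturbed solutions, or problems without (A2). In addition, (3.2) certifies a proposed scaling matrix but does not find one. An algorithm that computes it by solving a controlled number of semidefinite programs would make the exact exponent available in the way that facial reduction makes the singularity degree available.
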